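\documentclass[final]{siamart251216}
\usepackage{amsmath, amssymb, mathtools}
\usepackage{enumerate}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cnn}{\C^{n\times n}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\m}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\Eplus}{E_+^{\nu_1,\nu_2}}
\newcommand{\Esame}{E^{\nu_1,\nu_2}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}
\allowdisplaybreaks

\title{Common transfer operators for several norms in nonsymmetric two-grid methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
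\headers{Common transfer operators}{}

\begin{document}
\maketitle

\begin{abstract}
For a nonsymmetric system $Ax=b$, a given smoother and a Hermitian positive definite matrix $B$, the transfer operators that minimize the $B$-norm of the two-grid error operator with one smoothing step are known. They depend on $B$, and in a second norm they can amplify the error by an arbitrary factor. We ask whether one pair of transfer operators can serve several norms.

Let the smoothing step be a contraction in two such norms. We prove that a single pair of complex transfer operators with at most $e^{C/\sqrt{\eps}}k$ coarse variables attains, up to an additive error $\eps$, the optimal error norm for $k$ coarse variables and one smoothing step. This holds in both norms and in every norm of the interpolation scale between them, and the coarse-grid correction has norm at most $1+\eps$ in all of them. The constant $C$ is large but absolute. Neither the dimension nor the equivalence constants of the norms enter, and no normality is assumed. The order $\eps^{-1/2}$ of the exponent cannot be improved. For three general norms the statement fails. We construct three uniformly equivalent norms, each admitting a fast method with a bounded number of coarse variables, such that no method with a nonzero proper coarse space and at most one pre- and one post-smoothing step is a contraction in all three.
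\end{abstract}

\section{Introduction}\label{sec:intro}

We study algebraic two-grid methods for a linear system $Ax=b$ whose matrix is nonsingular but may be nonsymmetric and indefinite. If $A$ is Hermitian positive definite (HPD), algebraic multigrid (AMG) is analyzed in the $A$-norm, and the optimal interpolation for a given smoother $M^{-1}$ is known \cite{BraCao,XuZik}. For other matrices there is no distinguished norm. The Euclidean norm of the error, the norm of the residual and the $\sqrt{A^HA}$-norm are all in use \cite{ManSou,SouMan}. Nabben and Rooch \cite{NabRoo,NabRooV} therefore work with the norm of an arbitrary HPD matrix $B$. For every $B$ in which the smoothing step is a contraction, they determine optimal transfer operators. These are compatible in the sense of \cite{SouMan}, that is, their coarse-grid correction is $B$-orthogonal.

Different matrices $B$ lead to different methods, and a method that is optimal in one norm can be arbitrarily bad in another (\cref{ex:small}). So it is natural to ask whether one has to choose. Can one pair of transfer operators reduce the error and the residual, each at nearly its best rate? The only optimality result for several norms that we know of is due to Krzysik et al.\ \cite[Theorem~3.5]{KrzSou}, and is extended in \cite[Theorem~4.10]{NabRoo}. It shows that the eigenvector-based operators of \cite{AliBra} are optimal in a family of norms, in all of which $M^{-1}A$ is $B$-normal.

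Here we answer the question without normality. Given two norms in which the smoothing step is a contraction, we construct one method that nearly matches the optimal method with $k$ coarse variables in both norms and in all norms of the scale between them. It has $O(k)$ coarse variables, with a factor that depends only on the required accuracy. This uniformity is the main point, because the equivalence constants of the norms above are unbounded under mesh refinement. For the additive accuracy $\eps$, the smallest factor that works for all problems is $\exp(\Theta(\eps^{-1/2}))$ as $\eps\to0$. For three general norms no such factor exists, even if the norms are uniformly equivalent.

Several of our tools have a history outside of AMG. Simultaneous approximation of vectors in a scale of spaces goes back to \cite{BraSco}, and \cite{Gap} studies projections onto a prescribed subspace that are bounded in several Hilbert norms. We let the subspace grow and only require it to contain given vectors approximately, in the spirit of the uniform approximation property \cite{PelRos}. Our key lemma is inspired by the approximation and similarity theory of nests due to Andersen, Larson and Davidson, see \cite{Dav}. That theory is not used in the proof, which is finite-dimensional and gives a rank bound linear in $k$.

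\Cref{sec:prelim} collects facts on projections and scales of norms. In \cref{sec:two} we fix the two-grid setting and construct coarse-grid corrections that are almost orthogonal in two inner products. \Cref{sec:main} contains the main theorem, the matching lower bound and the counterexample for three norms.

\section{Projections and scales of \texorpdfstring{$B$}{B}-norms}\label{sec:prelim}

For an HPD matrix $B\in\Cnn$ we write $\norm{x}_B=(x^HBx)^{1/2}$. A matrix $T\in\Cnn$ has the norm $\norm{T}_B=\norm{B^{1/2}TB^{-1/2}}_2$ and the $B$-adjoint $T^+=B^{-1}T^HB$. Its range and kernel are $\calR(T)$ and $\calN(T)$, its singular values are $\sigma_1(T)\geq\sigma_2(T)\geq\cdots$, and $\norm{T}_F$ is its Frobenius norm. We write $H\preceq K$ if $K-H$ is positive semidefinite. A projection is a matrix $\Pi$ with $\Pi^2=\Pi$, and it is $B$-orthogonal if $\Pi^+=\Pi$.

The following standard lemma relates three measures of non-orthogonality.

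\begin{lemma}\label{lem:proj}
Let $\Pi\neq 0,I$ be a projection. Then there is an $a\geq0$ with
\[
\norm{\Pi}_B=\norm{I-\Pi}_B=\cosh a,\qquad \norm{\Pi-\Pi^+}_B=\sinh a,\qquad \norm{2\Pi-I}_B=e^a .
\]
\end{lemma}
\begin{proof}
In a suitable $B$-orthonormal basis, $\Pi=\big[\begin{smallmatrix}I&K\\0&0\end{smallmatrix}\big]$. A singular value decomposition of $K$ splits $\Pi$ into blocks $0$ and $1$ of size one and blocks $\big[\begin{smallmatrix}1&\sinh a_j\\0&0\end{smallmatrix}\big]$. For the latter the formulas hold with $a_j$ by direct computation. Take $a=\max_j a_j$.
\end{proof}

\begin{definition}
The scale between two HPD matrices $B_0$ and $B_1$ consists of the HPD matrices $B_t=B_0(B_0^{-1}B_1)^t$, $t\in[0,1]$. A basis is called adapted if in this basis the two inner products have the matrices $I$ and $D^2$, where $D=\diag(d_1,\dots,d_n)$ and $0<d_1\leq\dots\leq d_n$.
\end{definition}

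Ordered $B_0$-orthonormal eigenvectors of $B_0^{-1}B_1$ form an adapted basis. In such a basis $B_t=D^{2t}$ and $\norm{T}_{B_t}=\norm{D^tTD^{-t}}_2$.

\begin{lemma}\label{lem:scale}
Let $0\neq T\in\Cnn$.
\begin{enumerate}[1)]
\item The function $t\mapsto\log\norm{T}_{B_t}$ is convex. In particular, $\norm{T}_{B_t}\leq\norm{T}_{B_0}^{1-t}\norm{T}_{B_1}^t$.
\item If $T$ is upper triangular in an adapted basis, then $\norm{T}_{B_1}\leq\norm{T}_{B_0}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The norm of the entire function $z\mapsto D^zTD^{-z}$ depends only on $\operatorname{Re}z$. By the three lines theorem, $\log\norm{D^tTD^{-t}}_2$ is convex on $\mathbb{R}$. If $T$ is upper triangular, the entries $(d_i/d_j)^tT_{ij}$ are bounded for $t\geq0$. A convex function that is bounded above on $[0,\infty)$ is nonincreasing.
\end{proof}

We also need von Neumann's inequality \cite{vN}, transferred to the half-plane by the Cayley transform.

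\begin{theorem}\label{thm:vN}
Let $V+V^H\succeq0$, and let $f$ be holomorphic in a neighborhood of the closed right half-plane and at $\infty$. Then $\norm{f(V)}_2\leq\sup_{\operatorname{Re}z\geq0}\abs{f(z)}$.
\end{theorem}

\begin{remark}\label{rem:compose}
Let $Z_1$ be a projection on a space $\calH$ and let $Z_2$ be a projection on the space $\calR(Z_1)$. Then $Z_2Z_1$ is a projection on $\calH$ with range $\calR(Z_2)$. Hence $\dim\calN(Z_2Z_1)=\dim\calN(Z_1)+\dim\calN(Z_2)$. Subspaces always carry the restricted inner products.
\end{remark}

\section{Two inner products in nonsymmetric AMG}\label{sec:two}

\subsection{The iteration matrices}

Let $A,M\in\Cnn$ be nonsingular and $S=I-M^{-1}A$. We say that the smoothing assumption holds for $B$ if $\norm{S}_B<1$. A pair of transfer operators with $n_c$ coarse variables consists of $P,R\in\C^{n\times n_c}$ such that $R^HAP$ is nonsingular. Its coarse-grid correction and the two error operators of \cite{NabRoo} are
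\begin{gather*}
\Pi_A=P(R^HAP)^{-1}R^HA,\\
\Esame=S^{\nu_2}(I-\Pi_A)S^{\nu_1},\qquad \Eplus=(S^+)^{\nu_2}(I-\Pi_A)S^{\nu_1}.
\end{gather*}
We admit $n_c=0$ and $n_c=n$, where $\Pi_A=0$ and $\Pi_A=I$. Every projection $\Pi$ of rank $n_c$ is a coarse-grid correction. Indeed, write $\Pi=PY^H$ with $Y^HP=I$ and take $R=A^{-H}Y$. It therefore suffices to construct projections.

For $1\leq k<n$ our benchmark is
\[
\gamma_k(B)=\sigma_{k+1}(B^{1/2}SB^{-1/2})=\min_{\operatorname{rank}F\leq k}\norm{S-F}_B .
\]
This is the minimum of both $\norm{E^{1,0}}_B$ and $\norm{E^{0,1}}_B$ over all pairs with $k$ coarse variables. It is attained by $B$-orthogonal projections onto dominant singular subspaces. In the notation of \cite{NabRoo} we have $SS^+=I-\widehat M^{-1}B$ and $\gamma_k(B)^2=1-\mu_{k+1}$. Under the smoothing assumption and for nonsingular $S$, the minimum of $\norm{E_+^{1,1}}_B$ is $\gamma_k(B)^2$ by \cite[Theorems~4.1 and~4.4]{NabRoo}.

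The post-smoother of $\Eplus$ changes with $B$. Since we look for one method, we concentrate on $\Esame$. The optimal operators for one norm do not solve this problem.

\begin{example}\label{ex:small}
Let $k=1$, $B_0=I$ and $B_1=\diag(1,\omega^2)$ with $\omega\geq1$. For $S=\frac15\big[\begin{smallmatrix}2&3\\0&2\end{smallmatrix}\big]$ we have $\norm{S}_{B_1}\leq\norm{S}_{B_0}=\frac45$, $\gamma_1(B_0)=\frac15$ and $\gamma_1(B_1)\leq\frac25$. The optimal compatible correction for $B_0$ projects orthogonally onto the span of $(2,1)^T$. It gives
\[
E^{1,0}=\frac1{25}\m{2&-1\\-4&2},\qquad \norm{E^{1,0}}_{B_1}\geq\frac{4\omega}{25}.
\]
\end{example}

\subsection{The coarse-grid correction}

A projection that is orthogonal in both inner products commutes with $B_0^{-1}B_1$, which is too restrictive. We now show that almost orthogonal projections are much more flexible. The smoother plays no role in this subsection, and we work with $Z=I-\Pi$.

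By \cref{lem:scale}, upper triangular projections need to be controlled in one norm only. The next lemma is the central step. We sample rows of a matrix $W$ by their leverage scores, as in \cite{DriMah}. Then we construct an almost unitary upper triangular matrix that moves $W$ close to the sample.

\begin{lemma}\label{lem:step}
Let $W\in\C^{n\times k}$ with $k\geq1$ have orthonormal columns, and let $s\geq e^{10}$. Then there is an upper triangular projection $Z$ with
\[
\dim\calN(Z)\leq s^{18}k,\qquad \norm{Z}_2\leq\exp(49/\log^2s),\qquad \norm{ZW}_F\leq s^{-2}\sqrt{k}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: Sampling.} Let $w_i$ be the rows of $W$ and $\tau_i=\norm{w_i}_2^2$, so that $\sum_i\tau_i=k$. Put $N=s^{17}$ and $p_i=\min\{1,N\tau_i\}$. Let $\xi_1,\dots,\xi_n$ be independent, with $\xi_i=p_i^{-1/2}$ with probability $p_i$ and $\xi_i=0$ otherwise. Define $J=\{i:\xi_i\neq0\}$, $\Xi=\diag(\xi_1,\dots,\xi_n)$ and
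\[
X=\tfrac12(I+\Xi)W,\qquad Y=\tfrac12(I-\Xi)W.
\]
Then $X+Y=W$, and the rows of $X-Y$ outside of $J$ vanish. Let $V$ be the upper triangular matrix with real diagonal and $V+V^H=YY^H$.

We show that $VX$ is small. Rows with $\tau_i=0$ do not contribute and are ignored. The variables $\zeta_i=1-\xi_i^2$ satisfy
\[
\Ex\zeta_i=0,\qquad \tau_i\,\Ex\zeta_i^2\leq 1/N,\qquad \tau_i\abs{\zeta_i}\leq 1/N.
\]
Indeed, $\zeta_i=0$ if $p_i=1$. Otherwise $\tau_i=p_i/N$, $\Ex\zeta_i^2=1/p_i-1$ and $\abs{\zeta_i}\leq1/p_i$. If $y_i$ denotes the $i$th row of $Y$, then the $i$th row of $VX$ is
\[
r_i=\frac18\zeta_i(y_iw_i^H)w_i+\frac14\sum_{j>i}\zeta_j(y_iw_j^H)w_j .
\]
The row $y_i$ depends only on $\xi_i$. Independence and $\sum_jw_j^Hw_j=I$ give
\[
\Ex\big(\norm{r_i}_2^2\,\big|\,\xi_i\big)\leq\frac{\norm{y_i}_2^2}{64N^2}+\frac1{16N}\sum_{j>i}\abs{y_iw_j^H}^2\leq\frac{\norm{y_i}_2^2}{8N}.
\]
Since $\Ex\norm{y_i}_2^2\leq\frac14(1+\Ex\xi_i^2)\tau_i=\tau_i/2$, we get $\Ex\norm{VX}_F^2\leq k/(16N)$. Moreover, $\Ex\abs{J}\leq Nk$. Thus $\abs{J}/(Nk)+16N\norm{VX}_F^2/k$ has expectation at most $2$, and we can fix an outcome with
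\begin{equation}\label{eq:sample}
\abs{J}\leq2Nk\leq s^{18}k,\qquad \norm{VX}_F^2\leq\frac{k}{8N}.
\end{equation}

\emph{Step 2: A triangular matrix that almost fixes $X$ and almost reverses $Y$.} Put $\alpha=\pi/\log s$ and, with the principal logarithm,
\[
\phi(z)=\exp\Big(\mathrm{i}\alpha\log\frac{1+s^6z}{1+s^5z}\Big).
\]
This function is holomorphic and nonzero on the Riemann sphere outside of the interval $[-s^{-5},-s^{-6}]$, with $\phi(0)=1$ and $\phi(\infty)=-1$. Let $\operatorname{Re}z\geq0$. The arguments of $1+s^6z$ and $1+s^5z$ lie in $(-\pi/2,\pi/2)$ and have the same sign. Hence
\[
\abs{\phi(z)}^{\pm1}\leq g:=\exp\big(\pi^2/(2\log s)\big)\leq2 .
\]
Since $\alpha g\leq1$, we also have
\[
\abs{\phi'(z)}\leq\frac{s^6}{\abs{1+s^6z}\,\abs{1+s^5z}}\leq\min\Big\{s^6,\frac1{s^5\abs{z}^2}\Big\}.
\]
Radial integration from $0$ and from $\infty$ yields $\abs{\phi(z)-1}\leq s^6\abs z$ and $\abs{\phi(z)+1}\leq1/(s^5\abs z)$. Together with $\abs{\phi(z)+1}\leq3$ this gives
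\[
\abs{(\phi(z)-1)/z}\leq s^6,\qquad \abs{(1+s^5z)(\phi(z)+1)}\leq4 .
\]

The matrix $G=\phi(V)$ is upper triangular. By \cref{thm:vN} we have $\norm{G^{\pm1}}_2\leq g$ and
\[
\norm{(G-I)X}_F\leq s^6\norm{VX}_F,\qquad \norm{(G+I)Y}_F\leq4\norm{(I+s^5V)^{-1}Y}_F .
\]
The identity
\[
(I+s^5V)(I+s^5V)^H=(I-s^5V)(I-s^5V)^H+2s^5YY^H
\]
shows that $\norm{(I+s^5V)^{-1}Y}_2^2\leq1/(2s^5)$. Since $Y$ has $k$ columns, \cref{eq:sample} now gives
\begin{equation}\label{eq:move}
\norm{GW-(X-Y)}_F=\norm{(G-I)X+(G+I)Y}_F\leq\big(8^{-1/2}+8^{1/2}\big)s^{-5/2}\sqrt k .
\end{equation}

\emph{Step 3: The projection.} Let $Z_J$ be the diagonal projection that sets the rows in $J$ to zero, and put $Z=G^{-1}Z_JG$. This is an upper triangular projection with $\dim\calN(Z)=\abs J$. From $Z_J(X-Y)=0$ and \cref{eq:move} we obtain $\norm{ZW}_F\leq7s^{-5/2}\sqrt k\leq s^{-2}\sqrt k$. Finally, $\norm{2Z-I}_2\leq g^2$, so \cref{lem:proj} gives
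\[
\norm{Z}_2\leq\cosh(\pi^2/\log s)\leq\exp\big(\pi^4/(2\log^2s)\big)\leq\exp(49/\log^2s).
\]
This bound is trivial if $Z=0$ or $Z=I$.
\end{proof}

The Frobenius norm estimate can miss a small part of $\calR(W)$. Repeating the construction on that part removes it without any logarithmic factor in $k$. From now on let
\[
\beta(s)=\exp(400/\log^2s).
\]

\begin{lemma}\label{lem:iterate}
Let $\calH$ be a finite-dimensional space with two inner products $B_0$ and $B_1$. Let $\calU\subseteq\calH$ be a subspace of dimension $k$ and $s\geq e^{10}$. Then there is a projection $Z$ on $\calH$ with $\dim\calN(Z)\leq2s^{18}k$, with $\norm{Z}_{B_i}\leq\beta(s)$ for $i=0,1$, and with
\[
\norm{Zx}_{B_0}\leq\frac{2\beta(s)}{s}\norm{x}_{B_0}\qquad\text{for all }x\in\calU.
\]
\end{lemma}
\begin{proof}
We use induction on $k$, for all spaces and all $s$ at once. For $k=0$ take $Z=I$. For $k\geq1$ choose an adapted basis, and let the columns of $W$ be an orthonormal basis of $\calU$. Let $Z_1$ be the projection from \cref{lem:step}. By \cref{lem:scale} both of its norms are at most $\exp(49/\log^2s)$.

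Let $\calU'\subseteq\calR(Z_1)$ be spanned by the left singular vectors of $Z_1W$ whose singular values exceed $1/s$. Then $\dim\calU'\leq s^2\norm{Z_1W}_F^2\leq k/s^2<k$. The induction hypothesis for $\calR(Z_1)$, $\calU'$ and $s'=s^{13/12}\geq2s$ yields a projection $Z_2$. Put $Z=Z_2Z_1$. By \cref{rem:compose},
\[
\dim\calN(Z)\leq s^{18}k+2s^{39/2}k/s^2\leq2s^{18}k .
\]
Since $49+400(12/13)^2\leq400$, we have $\exp(49/\log^2s)\,\beta(s')\leq\beta(s)$. This proves the bounds for $\norm{Z}_{B_i}$.

Let $x\in\calU$ with $\norm{x}_{B_0}=1$, and write $Z_1x=x'+x''$ with $x'\in\calU'$ and $x''\perp_{B_0}\calU'$. Both parts lie in $\calR(Z_1)$, and $\norm{x'}_{B_0}\leq\norm{Z_1}_{B_0}$, $\norm{x''}_{B_0}\leq1/s$. Hence
\[
\norm{Zx}_{B_0}\leq\frac{2\beta(s')}{s'}\norm{Z_1}_{B_0}+\frac{\beta(s')}s\leq\beta(s)\Big(\frac2{s'}+\frac1s\Big)\leq\frac{2\beta(s)}s .
\]
\end{proof}

We can now enlarge arbitrary interpolation and restriction spaces, approximately, to a pair that is almost compatible in two inner products.

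\begin{theorem}\label{thm:enlarge}
Let $B_0,B_1\in\Cnn$ be HPD, let $\calU,\calV\subseteq\C^n$ be subspaces of dimension at most $k$, and let $s\geq e^{10}$. Then there is a projection $\Pi$ of rank at most $8s^{18}k$ such that $Z=I-\Pi$ satisfies, for $i=0,1$ and $T\in\Cnn$,
\begin{enumerate}[1)]
\item $\norm{Z}_{B_i}\leq\beta(s)^4$,
\item $\norm{ZT}_{B_i}\leq2\beta(s)^4s^{-1}\norm{T}_{B_i}$ if $\calR(T)\subseteq\calU$,
\item $\norm{TZ}_{B_i}\leq2\beta(s)^4s^{-1}\norm{T}_{B_i}$ if $\calR(T^H)\subseteq\calV$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\beta=\beta(s)$. Apply \cref{lem:iterate} to $\calU$ to get $Z_1$. Apply it to $Z_1\calU\subseteq\calR(Z_1)$, with the two inner products interchanged, to get $Z_2$. For $i=0,1$ and $x\in\calU$, the projection $Z'=Z_2Z_1$ satisfies
\begin{equation}\label{eq:twostep}
\dim\calN(Z')\leq4s^{18}k,\qquad \norm{Z'}_{B_i}\leq\beta^2,\qquad \norm{Z'x}_{B_i}\leq2\beta^2s^{-1}\norm{x}_{B_i}.
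\end{equation}

The dual space of $\calH=\calR(Z')$ carries two dual norms, which are again induced by inner products. We repeat the construction of $Z'$ in this dual space, for the restrictions to $\calH$ of the functionals $f(x)=v^Hx$ with $v\in\calV$. The resulting projection is the transpose of a projection $Z''$ on $\calH$. Transposition preserves norms and the dimension of the kernel, so $Z''$ satisfies the first two bounds in \cref{eq:twostep}.

Put $Z=Z''Z'$. The rank bound, 1) and 2) follow at once. Restriction does not increase the norm of a functional. Hence, in either dual norm, the above functionals satisfy
\[
\norm{f\circ Z}\leq\beta^2\norm{f|_{\calH}\circ Z''}\leq2\beta^4s^{-1}\norm{f}.
\]
Taking $f(x)=y^HTx$ with arbitrary $y\in\C^n$ proves 3).
\end{proof}

\section{Common transfer operators}\label{sec:main}

For the two norms $B_0$ and $B_1$ alone, it would suffice to apply \cref{thm:enlarge} to dominant singular vectors of $S$. Interpolation would then bound the error in the $B_t$-norm by roughly $\gamma_k(B_0)^{1-t}\gamma_k(B_1)^t$. We want to compete with $\gamma_k(B_t)$ itself. For this we replace the dominant singular subspaces for $B_t$ by a larger subspace whose projection is controlled by the two outer norms.

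\begin{lemma}\label{lem:local}
Let $\norm{S}_{B_0}\leq1$ and $\norm{S}_{B_1}\leq1$. Let $t\in[0,1]$, $\gamma=\gamma_k(B_t)$, and let $\ell\geq1$ be an integer. Then there is a $B_t$-orthogonal projection $Q$ of rank at most $2\ell^2k$ with $\norm{Q}_{B_0}^{1-t}\norm{Q}_{B_1}^t\leq e^2$ such that, for all $Z\in\Cnn$,
\begin{align*}
\norm{ZS}_{B_t}^2&\leq(\gamma^2+7/\ell)\norm{Z}_{B_t}^2+\ell\norm{ZQ}_{B_t}^2,\\
\norm{SZ}_{B_t}^2&\leq(\gamma^2+7/\ell)\norm{Z}_{B_t}^2+\ell\norm{QZ}_{B_t}^2 .
\end{align*}
\end{lemma}
\begin{proof}
We use an adapted basis and put $T=D^tSD^{-t}$, so that $\norm{T}_2\leq1$ by \cref{lem:scale}. Let $H$ stand for either $TT^H$ or $T^HT$. Both inequalities follow for $Q=D^{-t}\widetilde QD^t$ once we have a Hermitian projection $\widetilde Q$ with
\begin{equation}\label{eq:dominate}
H\preceq(\gamma^2+7/\ell)I+\ell\widetilde Q
\end{equation}
for both choices of $H$. Let $K$ be the Hermitian projection onto the span of the first $k$ left and the first $k$ right singular vectors of $T$. Then $\tr K\leq2k$ and $H\preceq\gamma^2I+K$. For $t\in\{0,1\}$ we take $\widetilde Q=K$.

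Let $0<t<1$ and $h=\min\{t,1-t\}$. For $a\in\mathbb{Z}$ let $F_a$ be the coordinate projection onto the indices $i$ with $e^a\leq d_i^h<e^{a+1}$. By \cref{lem:scale}, $\norm{D^{\pm h}TD^{\mp h}}_2=\norm{S}_{B_{t\pm h}}\leq1$. Taking adjoints gives the same bounds for $T^H$, and hence for $H$. For $a\geq b$ it follows that
\[
\norm{F_aHF_b}_2=\norm{F_aD^{-h}(D^hHD^{-h})D^hF_b}_2\leq e^{1-(a-b)} .
\]
Since $H$ is Hermitian, its $r$th block diagonal $\sum_aF_{a+r}HF_a$ has norm at most $e^{1-\abs r}$ for all $r\in\mathbb{Z}$.

With $F_{[a]}=F_a+\dots+F_{a+\ell-1}$ define
\[
\Phi(X)=\frac1\ell\sum_{a\in\mathbb{Z}}F_{[a]}XF_{[a]} .
\]
This map preserves the order $\preceq$, fixes $I$, and multiplies the $r$th block diagonal by $\max\{0,1-\abs r/\ell\}$. Therefore
\[
\norm{H-\Phi(H)}_2\leq\frac2\ell\sum_{r\geq1}re^{1-r}\leq\frac6\ell,\qquad\text{and so}\qquad H\preceq(\gamma^2+6/\ell)I+\Phi(K).
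\]
The Cauchy--Schwarz inequality gives $F_{[a]}KF_{[a]}\preceq\ell\sum_{b=a}^{a+\ell-1}F_bKF_b$. Thus $\Phi(K)\preceq\ell K_0$, where $K_0=\sum_bF_bKF_b$ satisfies $0\preceq K_0\preceq I$ and $\tr K_0\leq2k$. Let $\widetilde Q$ be the spectral projection of $K_0$ for the eigenvalues that are at least $\ell^{-2}$. Its rank is at most $2\ell^2k$, and $K_0\preceq\ell^{-2}I+\widetilde Q$. This proves \cref{eq:dominate}.

Finally, $\widetilde Q$ is block diagonal, and within one block the $d_i$ differ by a factor of at most $e^{1/h}$. Hence $\norm{Q}_{B_0}\leq e^{t/h}$ and $\norm{Q}_{B_1}\leq e^{(1-t)/h}$. The claim follows from $2t(1-t)/h\leq2$.
\end{proof}

This leads to our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let the smoothing assumption hold for the HPD matrices $B_0$ and $B_1$, let $1\leq k<n$ and let $\eps,\delta\in(0,1]$. Then there is a pair of transfer operators with
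\[
n_c\leq\delta^{-C}e^{C/\sqrt\eps}\,k
\]
coarse variables such that, for all $t\in[0,1]$ and $(\nu_1,\nu_2)\in\{(1,0),(0,1),(1,1)\}$,
\[
\norm{I-\Pi_A}_{B_t}\leq1+\eps\qquad\text{and}\qquad
\norm{\Esame}_{B_t}\leq\Big((1+\eps)\big(\gamma_k(B_t)+\delta\big)\Big)^{\nu_1+\nu_2}.
\]
\end{theorem}
\begin{proof}
Put $\ell=\lceil9/\delta^2\rceil\leq10/\delta^2$ and $s=e^{50/\sqrt\eps}/\delta^2$. Then $s\geq2e^2\ell$ and $\beta(s)^4\leq e^{0.64\eps}\leq1+\eps$.

The function $\gamma(t)=\gamma_k(B_t)$ is continuous with values in $[0,1]$. For $j=1,\dots,\ell$ consider the compact set
\[
L_j=\{t\in[0,1]:\gamma(t)^2\leq j/\ell\}.
\]
Let $\mathcal T$ consist of the smallest and largest elements of the nonempty sets $L_j$, so that $\abs{\mathcal T}\leq2\ell$. For $t\in\mathcal T$ let $Q_t$ be the projection from \cref{lem:local}. The spaces
\[
\calU=\sum_{t\in\mathcal T}\calR(Q_t),\qquad \calV=\sum_{t\in\mathcal T}\calR(Q_t^H)
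\]
have dimension at most $4\ell^3k$. Let $\Pi_A=I-Z$ be the projection that \cref{thm:enlarge} gives for these spaces. Its rank satisfies
\[
n_c\leq32s^{18}\ell^3k\leq32000\,\delta^{-42}e^{900/\sqrt\eps}\,k,
\]
which is of the stated form. By \cref{lem:scale}, $\norm{Z}_{B_t}\leq1+\eps$ for all $t\in[0,1]$.

For $t\in\mathcal T$, \cref{lem:scale} and \cref{thm:enlarge} yield
\[
\norm{ZQ_t}_{B_t}\leq\norm{ZQ_t}_{B_0}^{1-t}\norm{ZQ_t}_{B_1}^t\leq\frac{2(1+\eps)}s\,e^2\leq\frac{1+\eps}\ell .
\]
Thus $\norm{ZS}_{B_t}^2\leq(1+\eps)^2(\gamma(t)^2+8/\ell)$ by \cref{lem:local}.

Now let $t\in[0,1]$ be arbitrary, and let $j$ be the smallest index with $t\in L_j$. Then $j/\ell\leq\gamma(t)^2+1/\ell$. The point $t$ lies between two points of $\mathcal T\cap L_j$. By the convexity in \cref{lem:scale},
\[
\norm{ZS}_{B_t}^2\leq(1+\eps)^2\,\frac{j+8}\ell\leq(1+\eps)^2\big(\gamma(t)^2+\delta^2\big).
\]
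The same argument with $Q_tZ$ in place of $ZQ_t$ bounds $\norm{SZ}_{B_t}$. The result follows from $E^{1,0}=ZS$, $E^{0,1}=SZ$ and $E^{1,1}=(SZ)(ZS)$.
\end{proof}

For $(\nu_1,\nu_2)=(1,1)$ the bound approaches $\gamma_k(B_t)^2$, the optimal value of $\norm{E_+^{1,1}}_{B_t}$. So one method, which uses no $B$-adjoint, nearly matches the whole family of optimal methods from \cite[Theorem~4.1]{NabRoo} at the price of more coarse variables.

\begin{remark}
The same transfer operators can be used in $\Eplus$. By \cref{lem:proj} we have $\norm{Z-Z^+}_{B_t}\leq\sqrt{3\eps}$, where adjoints refer to $B_t$. Hence $\norm{S^+Z}_{B_t}=\norm{Z^+S}_{B_t}\leq\norm{ZS}_{B_t}+\sqrt{3\eps}$. For the three choices of $(\nu_1,\nu_2)$ this gives
\[
\norm{\Eplus}_{B_t}\leq\big((1+\eps)(\gamma_k(B_t)+\delta)+\sqrt{3\eps}\big)^{\nu_1+\nu_2}.
\]
\end{remark}

If we give up the bound on the coarse-grid correction, any number of smoothing steps can be treated.

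\begin{corollary}
Under the assumptions of \cref{thm:main}, let $S$ be nonsingular and let $\nu_1,\nu_2\geq0$ with $\nu=\nu_1+\nu_2\geq1$. Then there is a pair $(P,R)$ with $n_c\leq\delta^{-C}e^{C/\sqrt\eps}k$ such that
\[
\norm{\Esame(P,R)}_{B_t}\leq(1+\eps)\big(\norm{\Esame(P',R')}_{B_t}+\delta\big)
\]
for all $t\in[0,1]$ and all pairs $(P',R')$ with $k$ coarse variables.
\end{corollary}
\begin{proof}
Apply \cref{thm:main} to $S^\nu$ in place of $S$ and call the resulting projection $\Pi$. Choose $(P,R)$ with $\Pi_A=S^{-\nu_2}\Pi S^{\nu_2}$, so that $\Esame(P,R)=(I-\Pi)S^\nu$. The matrix $S^\nu-\Esame(P',R')$ has rank at most $k$. Hence $\norm{\Esame(P',R')}_{B_t}\geq\sigma_{k+1}(B_t^{1/2}S^\nu B_t^{-1/2})$, and the claim follows.
\end{proof}

\subsection{The number of coarse variables}

The factor $e^{C/\sqrt\eps}$ is not an artifact of our construction. It is needed for two norms and one smoothing step, even if no bound on $\Pi_A$ is required. Its source is the logarithmic growth of triangular truncation, cf.\ \cite{Kah,KwaPel}.

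\begin{theorem}\label{thm:lower}
Let $k,N\geq1$ be integers and $n=30Nk$. There are a nonsingular $A$ and HPD matrices $B_0,B_1$ with the following properties for $M=I$. The smoothing assumption holds for $B_0$ and $B_1$, we have $\gamma_k(B_0)=\gamma_k(B_1)=\frac1{10}$, and every pair of transfer operators with $n_c\leq Nk$ satisfies
\[
\max_{i=0,1}\norm{E^{1,0}}_{B_i}\geq\frac1{10}\Big(1+\frac1{13\log^2(30N)}\Big).
\]
\end{theorem}
\begin{proof}
Let $p=15N$, let $\mathbf 1\in\C^p$ be the vector of ones and $U=p^{-1/2}\,\mathbf 1\otimes I_k$. Define $A=I-S$ with
\[
S=\frac1{10}I+\frac45\m{0&UU^H\\0&0},\qquad B_0=I,\qquad B_1=\diag(\omega^2,\omega^4,\dots,\omega^{2n}),
\]
where $\omega\geq1$. By \cref{lem:scale}, $\norm{S}_{B_1}\leq\norm{S}_{B_0}\leq\frac9{10}$. The matrix $S-\frac1{10}I$ has rank $k$ and a kernel of dimension greater than $k$. Thus $\gamma_k(B)=\frac1{10}$ for every $B$. Put
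\[
h=\sum_{j=1}^{2N}\frac1{2j-1}\leq\frac12\log(30N),\qquad \theta=\Big(1+\frac1{25h^2}\Big)^{1/2}.
\]
Then $\frac54\geq\theta\geq1+1/(51h^2)\geq1+1/(13\log^2(30N))$.

Suppose that the assertion fails for every $\omega$. Then there are projections $Z_\omega$ with $\dim\calN(Z_\omega)\leq Nk$ and $\norm{Z_\omega S}_{B_i}\leq\theta/10$ for $i=0,1$. The matrices $Z_\omega S$ are bounded, and their entries below the diagonal are at most $1/\omega$ in modulus. Along a sequence $\omega\to\infty$ they converge to an upper triangular matrix $E$ with $\norm{E}_2\leq\theta/10$. Then $Z=ES^{-1}$ is an upper triangular projection with $\dim\calN(Z)\leq Nk$. In the block form of $S$,
\[
Z=\m{Z_1&Z_{12}\\0&Z_2},\qquad E=\frac1{10}\m{Z_1&Z_{12}+8Z_1UU^H\\0&Z_2}.
\]
Hence $\norm{Z_1}_2,\norm{Z_2}_2\leq\theta$. From $Z^2=Z$ we get $Z_1Z_{12}Z_2=0$. Multiplying the upper right block of $E$ by $Z_1$ from the left and $Z_2$ from the right therefore gives
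\[
\norm{Z_1UU^HZ_2}_2\leq\theta^3/8\leq1/4.
\]
Put $\Pi_j=I-Z_j$ and $F_j=U^H\Pi_jU$ for $j=1,2$. Then $\norm{(I-F_1)(I-F_2)}_2\leq\frac14$. Taking traces in $I_k=(I-F_1)(I-F_2)+F_1+(I-F_1)F_2$, we obtain
\begin{equation}\label{eq:trace}
\tfrac34k\leq\abs{\tr F_1}+\abs{\tr((I-F_1)F_2)} .
\end{equation}

To bound these traces, write $\mathbf 1\mathbf 1^T=I+L+L^T$ with $L$ strictly lower triangular. Let $X\in\C^{k\times k}$ with $\norm{X}_2\leq1$. Since $\Pi_j$ is upper triangular, $(L^T\otimes X)\Pi_j$ and $(L\otimes X)\Pi_j^H$ have trace zero. Hence
\[
\tr(XF_j)=\frac1p\tr\big((I\otimes X)\Pi_j\big)+\frac1p\tr\big((L\otimes X)(\Pi_j-\Pi_j^H)\big).
\]
The projection $\Pi_j$ has rank at most $Nk$. By \cref{lem:proj}, $\norm{\Pi_j}_2\leq\frac54$ and $\norm{\Pi_j-\Pi_j^H}_2\leq1/(5h)$. The nonzero singular values of the summation matrix $L$ are
\[
\sigma_i(L)=\Big(2\sin\frac{(2i-1)\pi}{4p-2}\Big)^{-1}\leq\frac p{2i-1},\qquad i=1,\dots,p-1.
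\]
So the $2Nk$ largest singular values of $L\otimes X$ sum to at most $kph$. The trace inequality $\abs{\tr(TT')}\leq\sum_i\sigma_i(T)\sigma_i(T')$ now yields
\[
\abs{\tr(XF_j)}\leq\frac{5Nk}{4p}+\frac k5=\frac{17}{60}k .
\]
As $\norm{I-F_1}_2\leq\frac54$, the right-hand side of \cref{eq:trace} is at most $\frac94\cdot\frac{17}{60}k<\frac34k$. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:sharp}
For $\eps\in(0,1]$ let $N(\eps)$ be the smallest positive integer with the following property. Whenever the smoothing assumption holds for $B_0$ and $B_1$ and $1\leq k<n$, some pair with $n_c\leq N(\eps)k$ satisfies $\norm{E^{1,0}}_{B_t}\leq\gamma_k(B_t)+\eps$ for all $t\in[0,1]$. Then, with an absolute constant $C'$,
\[
\tfrac1{30}\,e^{1/(12\sqrt\eps)}\leq N(\eps)\leq e^{C'/\sqrt\eps}.
\]
\end{corollary}
\begin{proof}
For the upper bound apply \cref{thm:main} with both parameters equal to $\eps/3$. For the lower bound, \cref{thm:lower} gives $130\,\eps\log^2(30N(\eps))\geq1$.
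\end{proof}

\subsection{Three inner products}

\Cref{thm:main} covers infinitely many norms, but they lie on one scale. We now show that it has no analogue for three general norms. The obstruction is of the same kind as the existence of matrices far from all reducible ones \cite{HerSza}.

We use the existence of quantum expanders, see \cite{Has} and \cite[Lemma~1.8]{Pis}. There are an integer $d$ and a number $c>0$ such that for all large $p$ there are unitary $U_1,\dots,U_d\in\C^{p\times p}$ with $\norm{\sum_jU_jXU_j^H}_F\leq(d-c)\norm{X}_F$ whenever $\tr X=0$. By the triangle inequality this implies
\begin{equation}\label{eq:expander}
c\,\norm[\Big]{X-\frac{\tr X}pI}_F\leq\sum_{j=1}^d\norm{U_jX-XU_j}_F\qquad\text{for all }X\in\C^{p\times p}.
\end{equation}

Put $U_0=I_p$, $q=d+3$ and $n=qp$. We partition matrices into blocks of size $p$ with indices $0,\dots,d+2$. Let $K$ have the blocks
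\[
K_{d+1,j}=I_p,\qquad K_{d+2,j}=U_j,\qquad j=0,\dots,d,
\]
and zero blocks elsewhere. For $\omega\geq1$ let $G=I+\omega K$ and $D=\diag(1,\omega^3,\dots,\omega^{3(q-1)})\otimes I_p$, and define
\begin{equation}\label{eq:three}
B^{(1)}=D^2,\qquad B^{(2)}=D^{-2},\qquad B^{(3)}=G^HG .
\end{equation}
Note that $\norm{T}_{B^{(3)}}=\norm{GTG^{-1}}_2$. Every block diagonal matrix $T_0$ satisfies $KT_0K=0$. Thus $G^{-1}=I-\omega K$ and
\begin{equation}\label{eq:conj}
GT_0G^{-1}=T_0+\omega(KT_0-T_0K).
\end{equation}

\begin{lemma}\label{lem:rigid}
For every $\Gamma\geq1$ there is an $\omega$, independent of $p$, such that $0$ and $I$ are the only projections $T$ with $\norm{T}_{B^{(i)}}\leq\Gamma$ for $i=1,2,3$.
\end{lemma}
\begin{proof}
Let $T\neq0,I$ be such a projection. By \cref{lem:proj} we may replace $T$ by $I-T$ and assume that its rank satisfies $1\leq r\leq n/2$. Below, $O(\cdot)$ for a matrix refers to the spectral norm, and all constants depend only on $\Gamma$, $d$ and $c$.

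Let $T_0$ be the block diagonal part of $T$. The bounds for $i=1,2$ give $\norm{T_0}_2\leq\Gamma$ and $T-T_0=O(\omega^{-3})$. Since $G^{\pm1}=O(\omega)$, the bound for $i=3$ gives $GT_0G^{-1}=O(1)$. By \cref{eq:conj}, $KT_0-T_0K=O(1/\omega)$. Blockwise this means
\[
T_{jj}-T_{d+1,d+1}=O(1/\omega),\qquad U_jT_{jj}-T_{d+2,d+2}U_j=O(1/\omega),\qquad j=0,\dots,d.
\]
With $X=T_{00}$ and $U_0=I$ we conclude that $T-I_q\otimes X$ and all $U_jX-XU_j$ are $O(1/\omega)$. Since $X$ has rank at most $r$, these matrices have rank at most $(q+1)r$. So their Frobenius norms are $O(\sqrt r/\omega)$. With $\tau=\tr X/p$, \cref{eq:expander} now gives $\norm{T-\tau I}_F=O(\sqrt r/\omega)$. On the other hand, a Schur form of $T$ shows that
\[
\norm{T-\tau I}_F^2\geq r\abs{1-\tau}^2+(n-r)\abs\tau^2\geq r/2 .
\]
For large $\omega$ this is a contradiction.
\end{proof}

It remains to find a smoother that is contractive in all three norms and has only a few slow modes. We use an average of nested projections, in the manner of quasicentral approximate units \cite{Arv}.

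\begin{theorem}\label{thm:three}
Let $0<\gamma<\vartheta<1$. There are $k$ and $\kappa$ such that for infinitely many $n$ there are HPD matrices $A,B^{(1)},B^{(2)},B^{(3)}\in\Cnn$ with the following properties for $M=I$.
\begin{enumerate}[1)]
\item The spectral radius of $S$ is $\vartheta$, and $\kappa^{-1}I\preceq B^{(i)}\preceq\kappa I$ for $i=1,2,3$.
\item The smoothing assumption holds for each $B^{(i)}$, and $\gamma_k(B^{(i)})\leq\gamma$.
\item For every pair of transfer operators with $1\leq n_c\leq n-1$ and all $\nu_1,\nu_2\in\{0,1\}$,
\[
\max_{i}\norm{\Esame}_{B^{(i)}}>1\qquad\text{and}\qquad\max_{i}\norm{\Eplus}_{B^{(i)}}>1,
\]
where the adjoint in $\Eplus$ refers to $B^{(i)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the matrices \cref{eq:three}, with $\omega$ from \cref{lem:rigid} for $\Gamma=4/\gamma^4$. They and their inverses are bounded independently of $p$, which defines $\kappa$. Choose an integer $m$ with $2d\omega/m<1-\vartheta$, put $k=q(2d+1)^m$, and let $p$ be so large that $n>k$ and \cref{eq:expander} is available.

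In $\C^p$ define $\calK_1=\operatorname{span}\{e_1\}$ and $\calK_{l+1}=\sum_{j=0}^d(U_j\calK_l+U_j^H\calK_l)$. Let $H$ be the mean of the Hermitian projections onto $\calK_1,\dots,\calK_m$. Its rank is at most $(2d+1)^m$. On the mutually orthogonal spaces
\[
\calK_1,\quad\calK_2\cap\calK_1^\perp,\quad\dots,\quad\calK_m\cap\calK_{m-1}^\perp,\quad\calK_m^\perp
\]
it acts as the scalars $1,1-\frac1m,\dots,\frac1m,0$. Each $U_j$ is block tridiagonal with respect to these spaces. Hence $\norm{U_jH-HU_j}_2\leq2/m$.

Put $S=\gamma I+(\vartheta-\gamma)\,I_q\otimes H$. Then $A=I-S$ is HPD and $S$ has spectral radius $\vartheta$. Since $S-\gamma I$ has rank at most $k$, we have $\gamma_k(B^{(i)})\leq\gamma$. The matrix $S$ commutes with $D$, so $\norm{S}_{B^{(i)}}=\vartheta$ and $\norm{S^{-1}}_{B^{(i)}}\leq1/\gamma$ for $i=1,2$. Further, $\omega\norm{KS-SK}_2\leq2d\omega/m<1-\vartheta$. Applying \cref{eq:conj} to $S$ and $S^{-1}$ gives
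\[
\norm{S}_{B^{(3)}}<1,\qquad \norm{S^{-1}}_{B^{(3)}}=\norm{S^{-1}-\omega S^{-1}(KS-SK)S^{-1}}_2\leq2/\gamma^2 .
\]
This proves 1) and 2).

Suppose that one of the maxima in 3) is at most $1$. The $B$-adjoint preserves the $B$-norm, so in both cases $\norm{I-\Pi_A}_{B^{(i)}}\leq(2/\gamma^2)^2=\Gamma$ for $i=1,2,3$. \Cref{lem:rigid} then forces $n_c=0$ or $n_c=n$.
\end{proof}

\subsection{Some remarks}

The choice $B_0=I$ and $B_1=A^HA$ gives $B_t=(A^HA)^t$. The assumption of \cref{thm:main} then reads
\[
\norm{I-M^{-1}A}_2<1\qquad\text{and}\qquad\norm{I-AM^{-1}}_2<1,
\]
and one pair of transfer operators serves the error norm, the $\sqrt{A^HA}$-norm and the residual norm. The smoothing assumption was used only as a normalization. If $\norm{S}_{B_i}\leq\Gamma$ for $i=0,1$, the proof applies to $S/\Gamma$ and gives the same result with $\Gamma\delta$ in place of $\delta$ in the error bound.

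Our upper bounds are existence statements. The transfer operators are in general dense and complex, even for real data. The constants were not optimized and are far too large for practical use. If a dependence on the ratio $d_n/d_1$ is acceptable, the classical cutting argument behind the Weyl--von Neumann theorem is a cheaper substitute for \cref{thm:enlarge}. In an adapted basis, split the indices into $\ell$ groups on which the $d_i$ vary by a factor of at most $(d_n/d_1)^{1/\ell}$, and project orthogonally onto the span of the corresponding pieces of $\calU+\calV$. Both norms of this projection are at most $(d_n/d_1)^{1/\ell}$. To keep this bound constant, $\ell$ must grow like $\log(d_n/d_1)$. \Cref{thm:main} shows that this growth can be avoided.

Finally, \cref{thm:three} concerns contraction in each step and not asymptotic convergence. A method that is optimal for one of the three norms still has spectral radius at most $\gamma$.

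\section{Conclusions}

Optimal transfer operators depend on the inner product, but along one scale of norms this dependence can be removed by a bounded enlargement of the coarse space. If the smoothing assumption holds at both ends of the scale, one almost compatible pair with $O(k)$ coarse variables attains the optimal error norms for $k$ coarse variables and one smoothing step, up to $\eps$, along the whole scale. In the worst case the enlargement factor is $\exp(\Theta(\eps^{-1/2}))$. For three general norms there may be no nontrivial method with at most one pre- and one post-smoothing step that is contractive in all of them. We have not determined the best constants in \cref{cor:sharp} or the best dependence on $\delta$ in \cref{thm:main}. We also leave open whether real transfer operators suffice for real data.

\end{document}
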